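# Depth limits of noisy linear networks with local, non-negative wiring in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how deep an analogue network can be when each layer is a row of neurons connected only to nearby neurons of the previous layer. The network has one input and one output neuron. Its neurons are linear and carry uncorrelated multiplicative noise, with single-neuron signal-to-noise ratio (SNR) $S$. The weights are non-negative and may depend on position and layer. We construct a nearest-neighbour network that keeps an output SNR of at least one at depth $2^{S/8}$ or more, for $S\ge16$. We also prove that, for large $S$, no such network is deeper than $\exp[CS(\ln S)^{3/2}]$, whatever its width. The maximal depth is therefore $\exp(S^{1+o(1)})$. Uniform local wiring is limited to depth $O(S^4)$. Under purely additive noise with bounded mean signals, the optimum is $\exp[\Theta(S^2)]$.

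> **Fully connected layers suppress uncorrelated noise by averaging. On a chip with short connections, distant signals must first be brought together, and they collect noise on the way. For linear networks with one-dimensional layers and non-negative weights, we determine the outcome of this competition up to a logarithmic factor in the exponent. Averaging too rarely lets noise multiply earlier noise. Averaging too often fills the network with wire crossings.**

## I. Introduction

Semenova *et al.* [1] analysed networks of noisy linear neurons with positive weights. They found that the connections average out the uncorrelated noise of hidden layers, and that the connectivity between two hidden layers hardly matters. Later studies treated trained nonlinear networks [2], mitigation by pooling [3], and the point at which noise is injected [4].

These studies do not constrain the length of a connection. Integrated meshes [5], however, couple only adjacent channels in each stage. How much of the averaging survives local wiring, if the weights are chosen as well as possible?

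Prescribed weights are well understood. With uniform weights and multiplicative noise the network is a directed polymer, whose fluctuations become significant at depth of order $S^4$ [6]. Polymers on other fixed graphs are treated in Ref. [7]. Jiradilok and Mossel [8] studied additive noise on grids in which each node weights its parents equally.

The closest work on designing the paths comes from percolation theory. Benjamini, Pemantle and Peres [9] constructed unpredictable walks whose independent copies rarely meet. Häggström and Mossel [10] improved these walks by sharing a bounded speed among many scales, and Hoffman [11] proved their trade-off optimal. A similar sharing appears below, but these results do not give either of our bounds. The walks have hidden memory, whereas the paths of a network form a Markov chain. Hoffman's bound concerns the most predictable history, which may carry a negligible part of the signal.

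Here we optimize over all non-negative local weights. To our knowledge, neither the exponential construction nor the nearly matching limit was known. We state the results in the main text and prove the two theorems in the appendices.

## II. Locally wired analogue networks

### A. Neurons and noise

Layers are indexed by $t=0,\dots,L$, and each has finitely many neurons at positions $x\in\mathbb Z$. Layers $0$ and $L$ have one neuron each. The input neuron emits $g_0u$, where $u\neq0$, and the others emit
$$y_{t,x}=g_{t,x}\sum_z W^t_{x,z}\,y_{t-1,z}.$$
The gains $g$ are independent, with mean $1$ and variance $s$. In the notation of Ref. [1], $s=2D^U_M$. A single neuron has SNR $S=s^{-1/2}$.

The network has *range* $r$ if $W^t_{x,z}=0$ for $|x-z|>r$. We assume that its output $y$ has nonzero mean, and write $\mathrm{SNR}=|E(y)|/\sigma(y)$.

We omit correlated noise. A fluctuating gain common to each layer would multiply $1+\mathrm{SNR}^{-2}$ by $(1+2D^C_M)^{L+1}$ for every wiring.

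### B. The SNR as a count of meetings

Give each input-output path the product of its weights, normalized to total one. For non-negative weights this is the law of a Markov chain $X_0,\dots,X_L$. Write $p_t$ for the law of $X_t$ and $P_{t,t'}$ for the transition kernels.

Let $N$ be the number of layers at which $X$ meets an independent copy $X'$. Each shared neuron contributes $E(g^2)=1+s$ to $E(y^2)$, so
$$1+\mathrm{SNR}^{-2}=E(1+s)^N=\sum_{B\subset\{0,\dots,L\}}s^{|B|}\,P(X_t=X'_t\text{ for all }t\in B).\tag{1}$$
Keeping only the singletons gives
$$\mathrm{SNR}^{-2}\ge s\sum_{t,x}p_t(x)^2.\tag{2}$$
Every term of (1) is a sum of squares of marginals. Hence (2) also holds for signed weights, with signed $p_t$.

Conversely, every chain with fixed endpoints and steps of size at most $r$ is realized by $W^t_{x,z}=P(X_{t-1}=z\mid X_t=x)$. In this *normalized* network every neuron has mean $u$.

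## III. Noise to first order

Three benchmarks follow from standard arguments. In this section $r=1$ and we require $\mathrm{SNR}\ge1$.

*Uniform wiring.* Let $W^t_{x,z}=w(x-z)\ge0$, with all reachable hidden neurons present. The steps of $X$ are exchangeable with fixed sum, so their covariances are non-positive and $\mathrm{Var}(X_t)\le t$. The Chebyshev and Cauchy–Schwarz inequalities give $\sum_xp_t(x)^2\ge1/(9\sqrt t)$. By (2), $L\le81S^4$.

*Arbitrary real weights.* The function $p_t$ sums to one over at most $2t+1$ sites. Thus $1\ge s\sum_t(2t+1)^{-1}$, and
$$L\le e^{2S^2}.\tag{3}$$
This is the Nash-Williams cutset argument [12].

*Additive noise.* Replace the gains by additive noise of variance $s$, take $u=1$, and require $|E(y_{t,x})|\le1$. Then $\mathrm{SNR}^{-2}=s\sum b_t(x)^2$, where $b_t(x)$ is the sensitivity of $y/E(y)$ to neuron $(t,x)$. Since $p_t(x)=b_t(x)E(y_{t,x})$, both (2) and (3) persist. For normalized networks, (2) is now an equality.

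Pólya's urn gives a chain with $p_t$ uniform on $\{0,\dots,t\}$. Following it by its time reversal yields $\mathrm{SNR}^{-2}\le2s[1+\ln(L/2+1)]$ for even $L$. The maximal depth under additive noise is therefore $\exp[\Theta(S^2)]$.

Under multiplicative noise, the optimum lies far from both $S^4$ and $e^{2S^2}$.

## IV. A local strategy for noise mitigation

**Theorem 1.** *Let $J\ge1$ be an integer with $e\,sJ(J+2)\le\frac12$. For every $L$ there is a range-one network of depth $L$, with non-negative weights and at most $2^J$ neurons per layer, such that*
$$\ln(1+\mathrm{SNR}^{-2})\le 8e\,sJ(J+2)+\frac{2s(L+1)}{2^J}.\tag{4}$$
*In particular, for $S\ge16$ some such network has depth at least $2^{S/8}$ and $\mathrm{SNR}\ge1$.*

The network only copies, exchanges and averages adjacent signals. It is built by repeatedly replacing each wire by two, in the tradition of multiplexing [13] and hierarchical simulation [14]. A constant-factor loss at each doubling would be too costly, so the construction in Appendix A loses only a factor $1+O(1/J)$.

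By (1) and Cauchy–Schwarz, every network of width $2^J$ has $1+\mathrm{SNR}^{-2}\ge(1+s2^{-J})^{L+1}$, even with global coupling. The accumulation rate in (4) is thus about twice the best possible. Apart from this factor, locality costs only the first term of (4), which does not grow with depth.

The strategy also tolerates additive noise of variance $s_A$. In the normalized network every neuron's input has second moment at least $u^2$. The recursion for second moments is entrywise monotone, so Theorem 1 holds with $s$ replaced by $s+s_A/u^2$.

## V. The limit to depth

**Theorem 2.** *Fix an integer $r\ge1$ and $\theta>0$. There are constants $C,S_0$ such that, for $S\ge S_0$, every range-$r$ network with non-negative weights and $\mathrm{SNR}\ge\theta$ satisfies*
$$L\le\exp\!\big[CS(\ln S)^{3/2}\big].$$

No periodicity, normalization or bound on the width is assumed. Additional additive noise only lowers the SNR.

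Let $L^*(S)$ be the greatest depth of a range-one, non-negative network with $\mathrm{SNR}\ge1$. For large $S$, the two theorems give
$$\frac{\ln2}{8}\,S\;\le\;\ln L^*(S)\;\le\;CS(\ln S)^{3/2}.\tag{5}$$

The following heuristic explains the exponent. A network of depth $2^J$ must average on about $J$ length scales. Efficient averaging requires signals to cross, and each crossing serves only a few scales. A typical scale therefore receives about $1/J$ of the crossings, and noise of relative variance $sJ$ builds up between its averaging steps. Later noise multiplies this noise. Summed over all scales, the effect has size $sJ^2$, which becomes large when $J\gg S$.

Appendix B gives the proof. It uses entropy to identify these scales in an arbitrary network.

## VI. Conclusion

For linear networks with one-dimensional layers and non-negative local weights, the best wiring raises the usable depth from $O(S^4)$ to $\exp(S^{1+o(1)})$. Additive and multiplicative noise had comparable effects in the networks of Ref. [1]. Under optimal local wiring they lead to different exponents.

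The result is asymptotic: $2^{S/8}$ overtakes $S^4$ only at $S=256$, and we have not optimized constants. We have not determined whether the logarithm in (5) is necessary. For signed weights our bounds leave the gap between $2^{S/8}$ and (3).

## Appendix A: SNR of the hierarchical mesh

### 1. Construction

A *mesh of order $J$* acts on wires $0,\dots,2^J-1$, which carry distinct tags in $\{0,1\}^J$. Step $t\ge1$ acts only on pairs $(i,i+1)$ with $i\equiv t\pmod2$. It has one of two types.

- A *transport* exchanges the signals and tags of some of these pairs, possibly none, and copies all other signals.
- A *refresh of bit $k$* pairs every wire with a neighbour whose tag differs exactly in bit $k$. Both signals are replaced by their mean, and the tags stay in place.

**Lemma 1.** *Let $M\ge1$ be an integer and $\rho=2+2/M$. For every $J$ there is a mesh of order $J$ in which the first refresh of bit $k$, and each subsequent one, comes after at most $T_k=(2M+4)\rho^{k-1}-2$ steps.*

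*Proof.* Order zero is a single wire. Given a mesh, replace wire $i$ with tag $\sigma$ by wires $2i,2i+1$ with tags $(0,\sigma),(1,\sigma)$. The old bit $k$ becomes bit $k+1$. Put
$$f(t)=2t+2\lfloor(t-1)/M\rfloor.$$
For each pair $(i,i+1)$ exchanged or averaged in old step $t$, do the following.

1. At step $f(t)-1$, exchange wires $2i+1$ and $2i+2$.
2. At step $f(t)$, apply the old operation to $(2i,2i+1)$ and to $(2i+2,2i+3)$.
3. At step $f(t)+1$, exchange $2i+1$ and $2i+2$ again.

The first exchange turns the order $A_0A_1B_0B_1$ into $A_0B_0A_1B_1$. The three steps therefore perform the old operation separately for each value of the new bit. All pairs have the required parity.

If $M\nmid t$, then $f(t)+1=f(t+1)-1$. The two sets of exchanges at this step are disjoint, because old steps $t$ and $t+1$ use opposite parities of $i$. They can thus be performed together.

If $M\mid t$, the even step $f(t)+2$ is unused. There we average all pairs $(2i,2i+1)$. This refreshes the new bit every $2M+2=T_1$ steps.

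An old waiting time $n$ becomes at most $\rho n+2$, and $\rho T_k+2\le T_{k+1}$. ∎

Take $M=J$. Then
$$\Theta:=\sum_{k=1}^JT_k2^{-k}\le eJ(J+2),\qquad s\Theta\le\tfrac12 .$$
Let layer $t$ hold the wires after step $t$, with a noisy neuron on every wire. Keep one neuron of layer $0$ and one neuron of layer $L$ reachable from it.

### 2. Noise

The refreshes of bit $k$ divide the layers into epochs of length at most $T_k$. A path is specified by the value of each bit in each of its epochs, and all paths have equal weight. The values in the first and last epochs are fixed by the endpoints. All other values are independent fair bits.

Let $N_k$ count the layers at which two independent paths agree in all bits above $k$. Thus $N_0=N$ and $N_J=L+1$.

Condition on the bits above $k$. An epoch of bit $k$ that contributes $n\le T_k$ to $N_k$ contributes either $n$ or $0$ to $N_{k-1}$. Except in the first and last epochs, these alternatives are independent and equally likely. Since $\ln\frac{1+e^x}{2}\le\frac x2+\frac{x^2}8$, we obtain for $\lambda>0$
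$$Ee^{\lambda N_{k-1}}\le e^{2\lambda T_k}\,E\exp\Big[\frac\lambda2\Big(1+\frac{\lambda T_k}4\Big)N_k\Big].$$

Set $\lambda_0=s$ and $\lambda_k=\frac12\lambda_{k-1}(1+\lambda_{k-1}T_k/4)$. By induction,
$$2^k\lambda_k\le s\exp\Big(s\sum_{i\le k}T_i2^{-i}\Big)\le2s.$$
Therefore
$$\ln E(1+s)^N\le\sum_k2\lambda_{k-1}T_k+\lambda_J(L+1)\le8s\Theta+2s(L+1)2^{-J},$$
which proves (4).

For $S\ge16$, take $J=\lfloor S/8\rfloor-1$ and $L=2^{J+2}\ge2^{S/8}$. The right side of (4) is at most $e/8+9s<\ln2$. This proves Theorem 1. ∎

## Appendix B: Derivation of the depth limit

We use Doob's maximal inequality, the data-processing inequality, and Pinsker's inequality $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu')$ [15]. Entropy $H$ and mutual information $\mathcal I$ use natural logarithms. Constants may depend on $r$ and $\theta$.

### 1. Conventions

Put $\ell=\ln(1/s)$. If Theorem 2 fails, there is a sequence of networks with $\mathrm{SNR}\ge\theta$, $s\to0$ and $s(\ln L)^2/\ell^3\to\infty$. All limits refer to this sequence. Set
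$$J=\min(\lfloor\log_2L\rfloor-1,\lfloor1/s\rfloor),\qquad T=2^J,\qquad K=\lceil28\log_2(1/s)\rceil.$$
Then, eventually,
$$2T\le L,\qquad s^{-1/2}\le J\le s^{-1},\qquad \frac{\ell^3}{sJ^2}\to0.\tag{B1}$$

For non-negative random variables, $U\lesssim V$ means that for each $\varepsilon>0$ there is a $C$ with $P(U>CV)\le\varepsilon$ eventually. This relation is transitive and respects finite sums and products. Markov's inequality gives $U\lesssim E(U\mid\mathcal G)$ for any $\sigma$-field $\mathcal G$.

Write $m_t=p_t(X_t)$ and $m(A)=\sum_{t\in A}m_t$. For $t\le2T$, the variable $X_t$ takes at most $5rT$ values. Together with (2), this gives
$$H(X_t)\le\ln(5rT)\le J,\qquad E(1/m_t)\le5rT,\qquad\sum_tE\,m_t\le\frac{1}{\theta^2s}.\tag{B2}$$

Choose $\zeta$ uniformly in $\{0,\dots,T-1\}$ and subdivide $\Lambda=[\zeta,\zeta+T)$ dyadically. An interval $A$ of *level* $i$ has $2^i$ elements. Its left and right halves are $A^-$ and $A^+$.

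Make the following further uniform choices. Like $\zeta$, they are independent of $X$.

- Choose an integer $j\in(J/2,J]$ and an interval $Q$ of level $j$.
- Choose $R\subset Q$ of level $j-K$.
- Choose $I\subset R^-$ among the $2^{13}$ intervals of level $j-K-15$ that are the right half of their parent.

Write $I=[a,b)$, and let $I^*$ be its left sibling. Let $o$ be the left endpoint of $Q$ and $c$ the right endpoint of $R$, so that $o<a<b<c$. Let $\mathcal F$ be generated by all these choices and by $X_0,\dots,X_a$. Mutual informations are computed with the choices fixed.

Put $h=|R|/T$ and $\mu=2^{-K}m(Q)$. By convexity, $|Q|/m(Q)$ is at most the average of $1/m_t$ over $Q$. Hence (B2) gives
$$h\lesssim\mu,\qquad E[m(R)\mid j]\le\frac{h}{\theta^2s}.\tag{B3}$$

### 2. A budget shared by all scales

**Lemma 2.** *Let $F$ be a positive function of dyadic intervals, depending on $\zeta$ and $X$. Suppose that $F(A)\ge F(A^-)+F(A^+)$, $F(\{t\})\ge sm_t$ and $EF(\Lambda)\le s^{-2}$. Then:*

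*(i) For $A=Q$ and for $A=I$,*
$$F(A)-F(A^-)-F(A^+)\lesssim\frac\ell J\,F(A).$$

*(ii) Each of $F(I)$, $F(I^*)$ and $2F(I^\pm)$, divided by $2^{-K-15}F(Q)$, tends to one in probability.*

*Proof.* Let $\varphi_i$ be the mean of $\ln(F(A)/2^i)$ for a uniform interval of level $i$. By Jensen's inequality and (B2),
$$\varphi_J-\varphi_0\le\ln\frac{s^{-2}}T-\ln\frac s{5rT}=O(\ell).$$
The increment $\varphi_i-\varphi_{i-1}$ is the mean at level $i$ of
$$\ln\frac{F(A)}{2\sqrt{F(A^-)F(A^+)}}\;\ge\;1-\frac{F(A^-)+F(A^+)}{F(A)}\;\ge\;0.$$
Given $\zeta$, both $Q$ and $I$ take any value $A$ with probability $O(|A|/(JT))$. This proves (i).

For (ii), let $n\in\{K+15,K+16\}$ and let $A\subset Q$ be uniform of level $j-n$. The ratio $\chi=2^nF(A)/F(Q)$ satisfies $E\chi\le1$ and
$$E(-\ln\chi)=E(\varphi_j-\varphi_{j-n})=O(n\ell/J)\to0.$$
Thus $E(\chi-1-\ln\chi)\to0$, and $\chi\to1$ in probability. Given $Q$, the laws of $I$, $I^*$ and $I^\pm$ are at most eight times the uniform law. ∎

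### 3. Noise acting on noise

For $t<t'$ define the likelihood ratio $k(t,t')=P_{t,t'}(X_t,X_{t'})/m_{t'}$. Let $\Gamma$ be the least number with
$$P\big(k(a,b)\le\Gamma\mid\mathcal F\big)\ge0.99.$$

**Lemma 3.** *We have $\Gamma\mu\lesssim\ell/(sJ)$. In particular, $\Gamma h\lesssim1/s$.*

*Proof.* Define
$$Y(A)=\sum_{n\ge1}\ \sum_{\substack{t_1<\dots<t_n\\ \text{in }A}}s^n\,m_{t_1}k(t_1,t_2)\,m_{t_2}\cdots k(t_{n-1},t_n)\,m_{t_n}.$$
Each product after $s^n$ is the probability, given $X$, that $X'$ meets $X$ at the indicated layers. By (1), $EY(\Lambda)\le\theta^{-2}$. Lemma 2 therefore applies to $Y$.

Let $\alpha_t$ be the sum of the terms of $Y(I^-)$ ending at $t$. Let $\alpha'_{t'}$ be the sum of the terms of $Y(I^+)$ starting at $t'$. Then
$$Y(I)-Y(I^-)-Y(I^+)=\sum_{t\in I^-,\,t'\in I^+}\alpha_t\,k(t,t')\,\alpha'_{t'}.\tag{B4}$$

Put $v=Y(I^*)/4$, which is $\mathcal F$-measurable. Take independent uniform variables $U,U'$ on $(0,1)$.

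- Let $\tau$ be the first $t\in I^-$ with $\sum_{n\le t}\alpha_n\ge Uv$, or the last element of $I^-$ if there is none.
- Let $\tau'$ be the last $t'\in I^+$ with $\sum_{n\ge t'}\alpha'_n\ge U'v$, or the first element of $I^+$ if there is none.

By Lemma 2(ii), $Y(I^\pm)\ge v$ with probability tending to one. On that event, given $X$ and the intervals, $(\tau,\tau')=(t,t')$ has probability at most $\alpha_t\alpha'_{t'}/v^2$. Thus $v^2k(\tau,\tau')$ is $\lesssim$ the right side of (B4).

Now condition on the intervals, on $U,U'$, and on $X_t$ for $t\le a$ and $t\ge b$. Then $\tau$ is a forward stopping time from $a$, and $\tau'$ is a backward stopping time from $b$. By the Markov property, given segments $x_{a+1},\dots,x_t$ and $x_{t'},\dots,x_{b-1}$ have joint probability
$$P(x_{a+1},\dots,x_t\mid x_a)\;P(x_{t'},\dots,x_{b-1}\mid x_b)\;\frac{k(t,t')}{k(a,b)}.$$
Each of the first two factors sums to one over the stopped segments. Hence $E[k(a,b)/k(\tau,\tau')]\le1$, and so $k(a,b)\lesssim k(\tau,\tau')$.

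Lemma 2(i) now gives $v^2k(a,b)\lesssim(\ell/J)Y(I)$. By Lemma 2(ii), $v\,k(a,b)\lesssim\ell/J$. Since $P(k(a,b)\ge\Gamma\mid\mathcal F)\ge0.01$, we have $P(v\Gamma>x)\le100\,P(vk(a,b)>x)$ for all $x$. Thus $v\Gamma\lesssim\ell/J$.

Finally, $s\mu\le2^{-K}Y(Q)\lesssim v$. The second claim follows from (B3). ∎

### 4. Each contact serves few scales

For $n\le t$, let $\beta_n(t,x)$ be the law of $X_n$ given $X_t=x$.

A *contact* is a pair of neurons $(t,x),(t,x')$ with $t\in\Lambda$, $0<|x-x'|\le2r$ and $p_t(x)p_t(x')>0$. It is *merged at $n$* if
$$\|\beta_n(t,x)-\beta_n(t,x')\|_1\le s^3.$$
Markov kernels contract this norm, so the contact is then merged at all earlier layers.

The *rank* of a contact is the least $i$ for which it is merged at the left endpoint of the level-$i$ interval containing $t$. If there is no such $i$, the rank is infinite.

A neuron is *$i$-marked* if it belongs to a contact with rank in $(i-K-15,\,i]$. Each neuron is marked for at most $4r(K+15)=O(\ell)$ values of $i$. Let $m^i(A)$ be the sum of $m_t$ over those $t\in A$ for which $(t,X_t)$ is $i$-marked. Put
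$$\xi=\min\{m^j([b,c)),\,s^{-11}h\}.$$

**Lemma 4.** *$\Gamma\,E(\xi\mid\mathcal F)\to0$ in probability.*

*Proof.* For $A$ of level $n$, set $F(A)=m(A)+\sum_{i=1}^nm^i(A)$. Then $F(A)=O(\ell)\,m(A)$, so Lemma 2 applies by (B2). Since $F(Q)-F(Q^-)-F(Q^+)=m^j(Q)$, it gives
$$2^{-K}m^j(Q)\lesssim\frac{\ell^2}J\,\mu.$$

Fix $\zeta$, $Q$ and the position of $I$ relative to $R$. The $2^K$ equally likely choices of $R$ give variables $\xi_n$ and layers $a_n$. The differences $\xi_n-E(\xi_n\mid X_0,\dots,X_{a_n})$ are orthogonal and bounded by $s^{-11}h$. Their average has $L^2$ norm at most $s^{-11}h\,2^{-K/2}\le s^3h$.

The average of the $\xi_n$ is at most $2^{-K}m^j(Q)$. Markov's inequality for the choice of $R$ therefore yields
$$E(\xi\mid\mathcal F)\lesssim\frac{\ell^2}J\mu+s^3h\lesssim\frac{\ell^2}J\mu.$$
By Lemma 3, $\Gamma E(\xi\mid\mathcal F)\lesssim\ell^3/(sJ^2)$, which tends to zero by (B1). ∎

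### 5. Two paths must forget their order

Let $q_t$, for $t\ge b$, be the law of $X_t$ given $\mathcal F$ and the event $k(a,b)\le\Gamma$. Write $q=q_b$. Then
$$q_t(x)\le2P_{a,t}(X_a,x),\qquad q_t(x)\le2\Gamma p_t(x).\tag{B5}$$
Both bounds hold at $t=b$ and are preserved by the kernels. Define
$$G_t(z)=\sum_{x,x'}\operatorname{sgn}(x-x')\,P_{b,t}(z,x)\,q_t(x'),\qquad D=\sum_zq(z)\,|G_c(z)-G_b(z)|.$$
Thus $G_t(z)$ is the expected order of two independent paths started at layer $b$, one from $z$ and one from $q$.

**Lemma 5.** *Eventually, $P(D>1/5)\ge1/2$.*

*Proof.* Partition $[-1,1]$ into consecutive intervals of lengths $2q(z)$. Their midpoints are the numbers $G_b(z)$. Hence
$$\sum_zq(z)|G_b(z)|\ge\sum_zq(z)G_b(z)^2=\tfrac13\Big(1-\sum_zq(z)^3\Big).$$
Because of the random shift, $b$ takes each value with probability at most $1/T$. By (B2), (B5) and Lemma 3,
$$\sum_zq(z)^2\le4\Gamma E(m_b\mid\mathcal F)\lesssim\frac\Gamma{sT}\lesssim\frac1{s^2|R|}\le s^{-2}2^{K-J/2}\to0.$$
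So $\sum_z q(z)|G_b(z)|\ge\frac13-o(1)$ in probability.

For layer $c$, write $\iota([t,t'))=\mathcal I(X_t;X_{t'})$, and let $\iota_i$ be its mean at level $i$. Data processing gives $\iota(A^\pm)\ge\iota(A)$. The mean of $\iota(A^+)-\iota(A)$ at level $i$ is therefore at most $2(\iota_{i-1}-\iota_i)$. Since $\iota_0\le J$ and $j$ takes at least $J/2$ values,
$$E[\iota(R^+)-\iota(R)]\le4.$$

By the Markov property, $\mathcal I(X_b;X_c\mid X_a)=\mathcal I(X_b;X_c)-\mathcal I(X_a;X_c)$. Summed over all intervals $[a,b)\subset R^-$ of the level of $I$, these non-negative terms telescope to $\iota(R^+)-\iota(R)$. Hence $E\,\mathcal I(X_b;X_c\mid X_a)\le2^{-11}$.

By Pinsker's inequality,
$$\delta:=E\big(\|P_{b,c}(X_b,\cdot)-P_{a,c}(X_a,\cdot)\|_1\,\big|\,\mathcal F\big)$$
has mean at most $1/32$. So $\delta\le0.1$ with probability at least $2/3$. On that event, the antisymmetry of the sign gives
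$$\sum_zq(z)|G_c(z)|\le\sum_zq(z)\|P_{b,c}(z,\cdot)-q_c\|_1\le\frac\delta{0.99}+0.02<\frac18.$$
The lemma follows because $\frac13-\frac18>\frac15$. ∎

### 6. Too few contacts can change the order

We now show that $D\to0$ in probability, contradicting Lemma 5.

Let $d_t(x,x')$ be the expected one-step change of $\operatorname{sgn}(X_t-X'_t)$ from positions $(x,x')$. It is antisymmetric, bounded by $2$, and zero unless the two neurons form a contact. We have
$$G_{t+1}(z)-G_t(z)=\sum_{x,x'}d_t(x,x')\,P_{b,t}(z,x)\,q_t(x').\tag{B6}$$
All sums over layers below run over $t\in[b,c)$.

*Contacts merged at $b$.* Put
$$f_x(z)=\frac{P_{b,t}(z,x)}{p_t(x)}=\frac{\beta_b(t,x)(z)}{p_b(z)},\qquad\bar f_x=\sum_zq(z)f_x(z)=\frac{q_t(x)}{p_t(x)}.$$
The two orderings of a contact together contribute
$$d_t(x,x')\,p_t(x)p_t(x')\,\big[f_x(z)\bar f_{x'}-f_{x'}(z)\bar f_x\big]$$
to (B6). By (B5), both $\sum_zq(z)|f_x(z)-f_{x'}(z)|$ and $|\bar f_x-\bar f_{x'}|$ are at most $2\Gamma s^3$. The contact's contribution to $D$ is therefore at most $8\Gamma s^3p_t(x)q_t(x')$.

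By (B5) and (B3), the sum of $p_t(x)q_t(x')$ over contacts has mean $O(h/s)$ given $j$. These contacts thus contribute $\lesssim\Gamma hs^2\lesssim s$ in total.

*The remaining contacts.* A contact that is not merged at $b$ has rank greater than $j-K-15$. If it is merged at $o$, its rank is at most $j$, and both of its neurons are $j$-marked. Otherwise at least one of its neurons is *stray*, meaning that
$$\|\beta_o(t,x)-\beta_o(a,X_a)\|_1>s^3/2.$$

Each remaining contact contributes at most $4q_t(x)q_t(x')$ to $D$. Let $\Sigma_{\rm mark}$, $\Sigma_{\rm stray}$ and $\Sigma$ be the sums of $q_t(x)^2$ over $j$-marked, stray and all neurons. By Cauchy–Schwarz,
$$D\lesssim s+\Sigma_{\rm mark}+\sqrt{\Sigma_{\rm stray}\Sigma}.\tag{B7}$$

*A second-moment bound.* Let $\tilde E$ denote expectation for two independent paths started from $q$ at layer $b$. Let $\tilde N$ count their meetings in $[b,c)$, so that $\Sigma=\tilde E\tilde N$.

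Let $V(t,x)$ be the mean of $(1+s)^n$, where $n$ counts the later meetings of two paths started at $(t,x)$. Splitting (1) according to the first element of $B$ gives
$$s\sum_tE[m_tV(t,X_t)]\le\theta^{-2}.$$
The random shift then gives $m_aV(a,X_a)\lesssim1/(sT)$, and (B2) gives $1/m_a\lesssim T$. Since $(1+s)^n\ge s^2n^2/2$ for $s\le1$,
$$\tilde E\tilde N^2\le8s^{-2}V(a,X_a)\lesssim s^{-3}.$$
In particular $\Sigma\lesssim s^{-3/2}$. Moreover, for any $\mathcal F$-measurable set $\mathcal E$ of paths on $[b,c)$ with $P(X\in\mathcal E)=O(s^{10})$,
$$\tilde E[\tilde N;\text{ first path in }\mathcal E]\le\big(2\,\tilde E\tilde N^2\;P(X\in\mathcal E\mid\mathcal F)\big)^{1/2}\lesssim s^{7/2}.\tag{B8}$$

*Stray neurons.* The process $\beta_o(t,X_t)$ is a martingale as $t$ decreases from $c$ to $a$. If $X$ visits a stray neuron, then $\|\beta_o(t,X_t)-\beta_o(c,X_c)\|_1>s^3/4$ for some $t\in[a,c]$. By the Doob and Pinsker inequalities, this has probability at most
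$$4s^{-3}\Big(2E\big[\mathcal I(X_o;X_a)-\mathcal I(X_o;X_c)\big]\Big)^{1/2}.$$
The function $t\mapsto\mathcal I(X_o;X_t)$ is non-increasing, with total decrease at most $J$. Its mean decrease across $R$ is thus at most $2^{-K}J\le s^{27}$. The probability above is $O(s^{10})$, and (B8) gives $\Sigma_{\rm stray}\lesssim s^{7/2}$. The last term of (B7) is therefore $\lesssim s$.

*Marked neurons.* The quantity $\Sigma_{\rm mark}$ is the expected number of meetings at $j$-marked neurons. By (B3), the event $m([b,c))>s^{-11}h$ has probability $O(s^{10})$. By (B8), first paths in this event contribute $\lesssim s^{7/2}$.

For any other first path, (B5) bounds the expected number of marked meetings by $2\Gamma\xi$. Hence
$$\Sigma_{\rm mark}\lesssim s^{7/2}+\Gamma E(\xi\mid\mathcal F),$$
which tends to zero in probability by Lemma 4.

All terms of (B7) tend to zero in probability. This contradicts Lemma 5 and proves Theorem 2. ∎
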